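# Sobolev Dependence on Parameters for Unilateral Variational–Hemivariational Inequalities Without a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that solutions of variational inequalities with a coercive linear operator and a pointwise unilateral constraint inherit from the data more than one square integrable derivative with respect to parameters. The operator need not be symmetric or obey a maximum principle. For complementarity problems in $L^2$ we find the exact threshold: regularity of class $H^s$ is inherited for $1<s<3/2-\omega/\pi$, where $\omega$ is the angle of the operator, and for each $\omega\in(0,\pi/2)$ this can fail at the endpoint. For constraints in spaces such as $H^{1/2}$ and $H^1$ we obtain a positive gain, of optimal order in the abstract setting. Here a nonmonotone Lipschitz law with derivative of bounded variation is allowed, under the usual smallness condition. This result covers frictionless contact of linearly elastic bodies with measurable anisotropic coefficients, provided that the normal is Lipschitz on the contact zone. We also compute the best constant for the map $z\mapsto|z|$ in the $H^s$ seminorm, $1<s<3/2$.

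**Keywords** Parameter dependence · Variational–hemivariational inequality · Complementarity problem · Fractional Sobolev space · Unilateral contact

**Mathematics Subject Classification** 47J20 · 49J40 · 46E35 · 74M15 · 90C33

## 1 Introduction

This paper concerns the smoothness of the map which sends the parameters of a unilateral problem to its solution. Optimal control, identification and model reduction all work through this map. It has a kink whenever the active set changes abruptly, and we ask how densely such kinks can accumulate.

Variational–hemivariational inequalities with constraints are well posed under a smallness condition [13]. Jiang and Zeng [10] proved continuous dependence on the load and on the constraint set, and deduced the existence of optimal controls for a contact problem with a layer of variable thickness; see also [20]. Lipschitz dependence on the load is classical. Directional differentiability goes back to Mignot [12] and Haraux [8], and [19] is a recent contribution for variational–hemivariational inequalities. These results give no modulus of continuity for the derivative. Counting kinks does not help, since piecewise linear solution paths can have exponentially many pieces [14].

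Estimates of order greater than one are known for the simplest solution map, $f\mapsto f^+$. It is bounded on $H^s$ for $s<3/2$, by results of Bourdaud and Meyer [2] and Oswald [17]; see also [15]. Fractional differentiability of rates is also known for the evolution problem of Prandtl–Reuss plasticity [5]. We know of no such published estimate for static elastic contact, where no comparison principle is available.

Let $X$ be a Hilbert space, $Y$ a Hilbert space of functions and $\gamma\colon X\to Y$ a bounded linear surjection. Let $A\colon X\to X^*$ be linear and coercive, and let $j\colon X\to\mathbb R$ be a possibly nonconvex integral functional with Clarke derivative $j^0$. The load $f(p)\in X^*$ and the bound $g(p)\in Y$ depend on $p\in\mathbb R^m$.

**Problem 1** Given $p$, find $u=u(p)\in K(p)=\{v\in X\mid \gamma v\le g(p)\}$ such that
$$\langle Au,v-u\rangle+j^0(u;v-u)\ge\langle f(p),v-u\rangle,\qquad\forall v\in K(p).$$

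We first treat complementarity problems in $L^2$, which include linear complementarity problems of any finite dimension. Let $\alpha_A$ and $L_A$ be the coercivity constant and the norm of $A$. We prove that $f\in H^s$ implies $u\in H^s$ for
$$1<s<1+\frac1\pi\arcsin\frac{\alpha_A}{L_A},$$
and, if $A$ is symmetric, for
$$1<s<1+\frac2\pi\arctan\sqrt{\frac{\alpha_A}{L_A}}.$$
The estimates do not depend on the dimension, and both ranges are optimal when $\alpha_A<L_A$ (Theorems 7 and 8). The proof rests on a sharp bound for the angle in $H^s$ between a slack variable and its multiplier. The rotation used to obtain it is modelled on the Helson–Szegő estimate of the angle between past and future [9].

We then turn to Problem 1, where the multiplier may belong to a space of negative order and the pointwise argument is unavailable. We replace it by a nonlinear test function built from supporting lines. Under hypotheses (1)–(4) below, this gives a gain proportional to the ratio of the monotonicity and Lipschitz constants (Theorem 13). The final absorption step is in the spirit of Meyers [11].

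The theorem applies to the contact problem of [10] when the material is linear, friction is absent, the normal is Lipschitz on the contact zone, and the compliance law is Lipschitz with derivative of bounded variation. No exponent greater than one works for all admissible materials (Theorem 18). That example uses tensors without major symmetry, as the hypotheses of [10] permit. We do not determine the exact exponent for a given elastic body.

Section 2 fixes the notation and Sect. 3 records well posedness. Sections 4 and 5 contain the dependence results. Section 6 draws consequences for reduced models and optimal control, and Sect. 7 treats the contact problem.

## 2 Preliminaries

All Hilbert spaces are real and separable. Throughout, $1<s<3/2$ and $\theta=s-1$. For functions $v$ and $\lambda$ with values in a Hilbert space $Z$ and in its dual, we use the unitary Fourier transform to define
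$$[v]_s^2=\int|\xi|^{2s}\|\hat v\|_Z^2\,d\xi,\qquad [\lambda,v]_s=\operatorname{Re}\int|\xi|^{2s}\langle\hat\lambda,\overline{\hat v}\rangle\,d\xi .$$
When $m=1$, the parameter is called $t$ and a dot denotes its derivative. We write $\Delta_h^2v(t)=v(t+h)-2v(t)+v(t-h)$. Results on $\mathbb R^m$ transfer to bounded Lipschitz parameter domains by extension of the data.

Let $S$ be a $\sigma$-finite measure space and let $Y$ be a Hilbert space continuously embedded in $L^2(S)$.

**Definition 2** The space $Y$ has the *contraction property* if, for every $N$, every $1$-Lipschitz map $\Theta$ of Euclidean $\mathbb R^N$ into itself with $\Theta(0)=0$, and every $v\in Y^N$, we have $\Theta(v)\in Y^N$ and
$$\sum_k\|\Theta_k(v)\|_Y^2\le\sum_k\|v_k\|_Y^2 .$$

Examples are $\mathbb R$, $L^2(S)$, $H^r$ with the Slobodeckij norm for $0<r<1$, and the space of $H^1$ functions vanishing on a given part of the boundary. The property passes to trace spaces with the quotient norm, as one sees by applying $\Theta$ to extensions of least norm. It is a condition on $Y$ alone and does not involve $A$.

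**Definition 3** Let $v\in H^1(\mathbb R;Y)$ have compact support, and let $\lambda$ be the sum of a constant and a compactly supported element of $H^1(\mathbb R;Y^*)$. The pair $(v,\lambda)$ is *complementary* if
$$v(t)\ge0,\qquad\lambda(t)\ge0,\qquad\langle\lambda(t),v(t)\rangle=0\qquad\text{for all }t.$$

**Lemma 4** *Let $G\colon Z_1\to Z_2$ be a Lipschitz map between Hilbert spaces with $G(0)=0$. Suppose that $[G(z)]_s\le C[z]_s$ for all continuous, piecewise affine, compactly supported $z\colon\mathbb R\to Z_1$. Then the same inequality holds for every $m$ and every $z\in H^s(\mathbb R^m;Z_1)$.*

*Proof* Since $s<3/2$, these piecewise affine functions are dense in $H^s(\mathbb R;Z_1)$. Composition with $G$ is continuous in $L^2$, and $[\cdot]_s$ is lower semicontinuous in $L^2$. This settles the case $m=1$. In general, apply that case on almost every line parallel to a unit vector $e$ and integrate over the lines. We obtain
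$$\int|\xi\cdot e|^{2s}\|\widehat{G(z)}\|^2d\xi\le C^2\int|\xi\cdot e|^{2s}\|\hat z\|^2d\xi .$$
It remains to average over $e$. □

## 3 Existence and Uniqueness Result

Let $c_\gamma$ be the norm of $\gamma$ as a map into $L^2(S)$. We impose the following hypotheses.

$$Y\text{ has the contraction property, and }\gamma\in\mathcal L(X;Y)\text{ has a right inverse }E\in\mathcal L(Y;X).\tag{1}$$

$$A\in\mathcal L(X;X^*),\qquad\|A\|\le L_A,\qquad\langle Av,v\rangle\ge\alpha_A\|v\|_X^2\ \text{ with }\alpha_A>0 .\tag{2}$$

$$\begin{cases}j(v)=\int_S\int_0^{\gamma v(x)}\beta(r)\,dr\,dx,\text{ where}\\ \text{(a) }\beta\colon\mathbb R\to\mathbb R\text{ is Lipschitz and }\beta(0)=0,\\ \text{(b) }\beta'\text{ has bounded variation on }\mathbb R,\\ \text{(c) }\beta'\ge-\alpha_\beta\text{ with }\alpha_\beta\ge0.\end{cases}\tag{3}$$

$$\delta:=\alpha_A-\alpha_\beta c_\gamma^2>0 .\tag{4}$$

Hypothesis (3) admits every continuous piecewise affine law with finitely many pieces and $\beta(0)=0$, monotone or not. We put
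$$M_\beta=\alpha_\beta+\sup|\beta'|+\operatorname{Var}\beta',\qquad L=L_A+M_\beta c_\gamma^2,\qquad\chi=\|\gamma\|\,\|E\|\ge1 .$$

**Theorem 5** *Assume (1)–(4). Then Problem 1 has a unique solution. It is a Lipschitz function of $(f,g)\in X^*\times Y$ and vanishes for zero data. Moreover, $r=f-Au-\gamma^*\beta(\gamma u)$ and $\lambda=E^*r$ satisfy*
$$r=\gamma^*\lambda,\qquad\lambda\ge0,\qquad\langle\lambda,g-\gamma u\rangle=0 .\tag{5}$$

*Proof* The argument is standard. The functional $j$ is of class $C^1$, and $A+j'=A+\gamma^*\beta(\gamma\,\cdot)$ is Lipschitz and strongly monotone with constant $\delta$. The substitution $u=Eg+w$ gives a variational inequality on the fixed cone $\{\gamma w\le0\}$. The projection method and Banach's fixed point theorem give existence, uniqueness and Lipschitz dependence.

Testing with $u\pm w$, $w\in\ker\gamma$, gives $r=\gamma^*\lambda$. Testing with $u-Ey$ for $y\ge0$, and then with $Eg$, gives the rest of (5). □

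The use of a Hilbert space is no restriction here: a Banach space carrying a Lipschitz strongly monotone operator, as assumed in [10], is isomorphic to one [1].

## 4 The Exact Exponent for Complementarity Problems

In this section $X=Y=L^2(S)$, $\gamma=-I$, $g=0$ and $j=0$. Problem 1 becomes
$$u\ge0,\qquad\lambda=Au-f\ge0,\qquad u\lambda=0 .\tag{6}$$
We assume that $A$ is linear and that
$$\|I-\rho A\|\le\sin\omega\quad\text{for some }\rho>0\text{ and }\omega\in[0,\pi/2).\tag{7}$$
The least such $\omega$ is the angle of $A$ in the sense of Gustafson [6]. Under (2) one may take $\rho=\alpha_A/L_A^2$ and $\cos\omega=\alpha_A/L_A$. For symmetric $A$ one may take $\rho=2/(L_A+\alpha_A)$ and $\sin\omega=(L_A-\alpha_A)/(L_A+\alpha_A)$. These choices turn $3/2-\omega/\pi$ into the two exponents of the introduction.

We begin with a scalar inequality.

**Lemma 6** *Let $v,\lambda\colon\mathbb R\to[0,\infty)$ be continuous, piecewise affine and compactly supported, with $v\lambda=0$. Then*
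$$[\lambda,v]_s\le\sin(\pi\theta)\,[\lambda]_s[v]_s .\tag{8}$$

*Proof* In this proof we write $(y,z)=\int|\xi|^{2\theta}\hat y\,\overline{\hat z}\,d\xi$ for real functions $y,z$, and $\|\cdot\|$ for the associated norm. Step functions have finite norm because $\theta<1/2$. Put $a=\pi\theta$, and let $R$ be the Fourier multiplier with symbol $e^{ia\operatorname{sgn}\xi}$. It is an isometry, and $R^2=2\cos a\,R-I$.

We have $(i\xi)^{2\theta}=c\int_0^\infty(1-e^{-ih\xi})h^{-1-2\theta}dh$ with $c>0$. Hence, for step functions with $yz=0$ a.e.,
$$(Ry,z)=-c\iint_{t'<t}\frac{y(t')z(t)}{(t-t')^{1+2\theta}}\,dt'\,dt,\tag{9}$$
and the integral converges absolutely.

Let $P$ and $N$ be the positive and negative parts of $\dot v$. By (9), $(RP,N)\le0$. For almost every $t'$ with $\dot v(t')\ne0$ we have $v(t')>0$, so $\lambda$ vanishes near $t'$. Integration by parts then gives
$$\int_{t'}^\infty\frac{\dot\lambda(t)\,dt}{(t-t')^{1+2\theta}}=(1+2\theta)\int_{t'}^\infty\frac{\lambda(t)\,dt}{(t-t')^{2+2\theta}}\ge0 .$$
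In the same way, $\int_{-\infty}^{t'}\dot\lambda(t)(t'-t)^{-1-2\theta}dt\le0$. Thus (9) yields $(RP,\dot\lambda)\le0$ and $(R\dot\lambda,N)\ge0$. Consequently,
$$(\dot v,\dot\lambda)\le(w,\dot\lambda),\qquad w=(I-\cos a\,R)P-(I-\cos a\,R^{-1})N .$$
Since $1-\cos a\,e^{\pm ia}=\mp i\sin a\,e^{\pm ia}$, we find
$$\|w\|^2=\sin^2a\,\|RP+R^{-1}N\|^2=\sin^2a\,\big(\|P-N\|^2+4\cos a\,(RP,N)\big)\le\sin^2a\,\|\dot v\|^2 .$$
The Cauchy–Schwarz inequality gives (8). □

**Theorem 7** *Assume (7) and let $1<s<3/2-\omega/\pi$. If $f\in H^s(\mathbb R^m;L^2(S))$, then the solution of (6) belongs to the same space, and*
$$[u]_s\le\frac{\rho}{\cos(\pi(s-1))-\sin\omega}\,[f]_s .\tag{10}$$

*Proof* Condition (7) makes $A$ coercive. By Theorem 5 and Lemma 4, we may suppose that $m=1$ and that $f$ is piecewise affine with compact support.

Choose increasing subspaces $Y_n$ with dense union, each spanned by the indicators of finitely many disjoint sets. The orthogonal projections $\Pi_n$ onto $Y_n$ preserve positivity. Let $u_n(t)$ be the Galerkin solution in the positive cone of $Y_n$, and put $\lambda_n=\Pi_n(Au_n-f)$.

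In the basis of normalized indicators, $(u_n,\lambda_n)$ solves a finite complementarity problem. Its solution map is continuous, and it is linear on each of finitely many polyhedral cones, one for each active set. So $u_n$ and $\lambda_n$ are piecewise affine with compact support. Applying Lemma 6 to each coordinate and summing, we obtain (8) for the pair $(u_n,\lambda_n)$. Therefore
$$[u_n-\rho\lambda_n]_s^2\ge[u_n]_s^2-2\rho\sin(\pi\theta)[u_n]_s[\lambda_n]_s+\rho^2[\lambda_n]_s^2\ge\cos^2(\pi\theta)[u_n]_s^2 .$$
On the other hand, $u_n-\rho\lambda_n=\Pi_n(I-\rho A)u_n+\rho\Pi_nf$. Hence
$$\cos(\pi\theta)[u_n]_s\le\sin\omega\,[u_n]_s+\rho[f]_s .$$
This is (10) for $u_n$. The Galerkin solutions converge to $u(t)$ for each $t$ and are bounded by $C\|f(t)\|$. They therefore converge in $L^2(\mathbb R;X)$, and (10) passes to the limit. □

The range of exponents cannot be enlarged.

**Theorem 8** *Let $0<\omega<\pi/2$ and $s_*=3/2-\omega/\pi$. There exist a space $S$, an operator $A$ satisfying (7), and a load*
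$$f(t)=f_0+f_1\cos t+f_2\sin t,$$
*such that the solution of (6) is not of class $H^{s_*}$ on any interval. One can choose $A$ with $\alpha_A/L_A=\cos\omega$. One can also choose $A$ symmetric with $(L_A-\alpha_A)/(L_A+\alpha_A)=\sin\omega$.*

*Proof* Let $S=\mathbb R/2\pi\mathbb Z$ and $a=1-\omega/\pi$. On the unit disc consider
$$\Phi(z)=z^{-1}(1-z)^a(1+z)^{2-a}.$$
The argument of $\Phi(e^{ix})$ is $-a\pi/2$ on $(0,\pi)$ and $a\pi/2$ on $(-\pi,0)$. Thus
$$\Phi(e^{ix})=e^{-ia\pi/2}U(x)+e^{ia\pi/2}\Lambda(x),\qquad U=|\Phi|\mathbf 1_{(0,\pi)},\quad\Lambda=|\Phi|\mathbf 1_{(-\pi,0)} .$$
The Fourier coefficients of $\Phi(e^{ix})$ vanish for $k\le-2$. Since $U$ and $\Lambda$ are real, it follows that
$$\hat\Lambda(k)=e^{-i\omega\operatorname{sgn}k}\,\hat U(k),\qquad|k|\ge2 .\tag{11}$$

Let $A$ be the multiplier with symbol $e^{-i\omega\operatorname{sgn}k}$. Then $\alpha_A=\cos\omega$, $L_A=1$, and (7) holds with $\rho=\cos\omega$. By (11), $F=AU-\Lambda$ is a trigonometric polynomial of degree at most one. So $f(t)=F(\cdot-t)$ has the required form, and the solution is $u(t)=U(\cdot-t)$.

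The function $U$ has a one-sided power singularity of order $a$ at $0$ and one of order $2-a>a$ at $\pi$. It is smooth elsewhere. Hence
$$|\hat U(k)|\asymp|k|^{-1-a}=|k|^{-s_*-1/2}\quad\text{as }|k|\to\infty .\tag{12}$$
The $k$th Fourier coefficient of $t\mapsto u(t)$ has norm proportional to $|\hat U(k)|$, so $u$ is not in the periodic space $H^{s_*}$. Translations in $t$ act on $u$ by isometries of $X$, so $u$ is not of class $H^{s_*}$ on any interval.

For the symmetric example, take two copies of the circle and the functions $(U(x),U(-x))$ and $(\Lambda(x),\Lambda(-x))$. For $k\ge2$ choose $\zeta_k$ such that
$$|\zeta_k|=\sin\omega,\qquad\zeta_k\overline{\hat U(k)}=(\cos\omega\,e^{-i\omega}-1)\hat U(k).$$
Put $\zeta_{-k}=\overline{\zeta_k}$, and $\zeta_k=0$ for $|k|\le1$. Let $A$ have the matrix symbol
$$\frac1{\cos\omega}\begin{pmatrix}1&\zeta_k\\ \overline{\zeta_k}&1\end{pmatrix}.$$
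It is symmetric, with spectral bounds $(1\pm\sin\omega)/\cos\omega$. By (11), its symbol maps $(\hat U(k),\overline{\hat U(k)})$ to $(\hat\Lambda(k),\overline{\hat\Lambda(k)})$ for $|k|\ge2$. The rest of the argument is unchanged. □

Lemma 6 also gives the best constant in the $H^s$ estimate of [2,17].

**Corollary 9** *For $1<s<3/2$ and real $z\in H^s(\mathbb R^m)$,*
$$[\,|z|\,]_s\le\tan\frac{(2s-1)\pi}{4}\,[z]_s ,$$
*and the constant is optimal.*

*Proof* For piecewise affine $z$ of one variable, (8) applied to $z^+$ and $z^-$ gives
$$[\,|z|\,]_s^2\le\frac{1+\sin\pi\theta}{1-\sin\pi\theta}\,[z]_s^2 .$$
This is the stated inequality, and Lemma 4 extends it to all $z$.

For optimality, take $z^+(t)=(t^+)^ae^{-t}$ and $z^-(t)=z^+(-t)$, with $a>s-1/2$. The transform of $z^+$ is a multiple of $(1+i\xi)^{-a-1}$. As $a\downarrow s-1/2$, high frequencies dominate, and
$$[z^+,z^-]_s/[z^+]_s^2\to\cos(\pi(s+1/2))=\sin\pi\theta.$$
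For $m>1$, multiply $z$ by a nonnegative smooth bump in the remaining variables and let its width tend to infinity. □

## 5 Sobolev Dependence for Problem 1

When $Y$ is not an $L^2$ space, its norm couples different points of $S$, and Lemma 6 cannot be applied at each point separately. To use Definition 2 we need a test function which is a Lipschitz function of the whole path $t\mapsto v(t,x)$. We construct it in discrete time. In this section $C$ denotes absolute constants.

Identify $\mathbb R^N$ with the sequences on $\mathbb Z$ that vanish outside $\{1,\dots,N\}$, and put
$$\|a\|_*^2=\int_{-\pi}^\pi|x|^{5/2}\Big|\sum_ka_ke^{-ikx}\Big|^2dx .$$

**Lemma 10** *For every $N$ there is a map $W\colon\mathbb R^N\to\mathbb R^N$ such that $\|Wa-Wa'\|_{\ell^2}\le C\|a-a'\|_*$ and, whenever $a\ge0$,*
$$(a_k-2a_{k-1})^+\le(Wa)_k\le a_k\quad\text{for all }k.\tag{13}$$

*Proof* It suffices to define $W$ on the nonnegative orthant, since we can then compose it with the projection onto the orthant in the Hilbert norm $\|\cdot\|_*$.

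*Step 1: definition.* For $1\le k<N$ and integers $H\ge1$, set
$$\ell_k(H)=\max_{1\le d\le H}\frac{a_k-a_{k-d}}d,\qquad r_k(H)=\min_{1\le d\le H}\frac{a_{k+d}-a_k}d,$$
$$\mu_k=\max_{1\le H\le N}\min\{\ell_k(H),r_k(H)\}.$$
Define $(Wa)_1=a_1$ and $(Wa)_{k+1}=a_{k+1}-a_k-\mu_k$.

We have $\ell_k(H)\le a_k$ and $-a_k\le r_k(H)\le a_{k+1}-a_k$. Also $\ell_k(N)\ge0$, because $a_0=0$. Hence
$$-a_k\le\mu_k\le\min\{a_k,\ a_{k+1}-a_k\},$$
which gives (13).

The map $W$ is continuous and piecewise linear. It is therefore enough to bound its derivative at points $a$ with positive coordinates at which, for each $k$, the slopes $(a_n-a_k)/(n-k)$, $0<|n-k|\le N$, are all different. This excludes only finitely many hyperplanes. Fix such a point.

*Step 2: separation.* Let $H_k$ be the first $H$ with $\ell_k(H)>r_k(H)$. It exists because $\ell_k(N)>0>r_k(N)$. With the convention $\ell_k(0)=-\infty$,
$$\mu_k=\max\{\ell_k(H_k-1),\ r_k(H_k)\}.$$
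The line $T_k(n)=a_k+\mu_k(n-k)$ satisfies
$$a_n\ge T_k(n)\quad\text{for }|n-k|<H_k .\tag{14}$$
There are two cases, and in each there is an integer $1\le d_k\le H_k$ as follows.

- *Left type:* $\mu_k=\ell_k(H_k-1)$. Then $a=T_k$ at $k-d_k$ and $a<T_k$ at $k+H_k$. We put $J_k=(k-d_k,k]\cap\mathbb Z$.
- *Right type:* $\mu_k=r_k(H_k)$. Then $a=T_k$ at $k+d_k$ and $a<T_k$ at $k-H_k$. We put $J_k=(k,k+d_k]\cap\mathbb Z$.

We claim that two indices $k<k'$ of the same type satisfy
$$k'-k\ge\min\{d_k,d_{k'}\}.\tag{15}$$
The properties just listed for the two types are mirror images, so we consider the left type.

Suppose that (15) fails. By (14) and the absence of ties, $a_{k'}>T_k(k')$ and $a_k>T_{k'}(k)$. So the affine function $T_{k'}-T_k$ is negative on $(-\infty,k]$ and positive on $[k',\infty)$.

At the point $k+H_k>k'$ we have $a<T_k<T_{k'}$. By (14) for $k'$, it follows that $k+H_k\ge k'+H_{k'}$, and so $H_k>H_{k'}$. At the point $k'-d_{k'}<k$ we have $a=T_{k'}<T_k$. By (14) for $k$, it follows that $k'-d_{k'}\le k-H_k$, and so $H_k<d_{k'}\le H_{k'}$. This contradiction proves (15).

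*Step 3: the derivative.* Let $b\in\mathbb R^N$ and $y_n=b_n-b_{n-1}$. Then
$$(DW(a)b)_{k+1}=y_{k+1}-\frac1{d_k}\sum_{n\in J_k}y_n .$$
For $l\ge0$ put
$$Q_l(k)=(k-2^l,k+2^l]\cap\mathbb Z,\qquad o_l(k)^2=4^{-l}\sum_{n,n'\in Q_l(k)}|y_n-y_{n'}|^2 .$$
Let $l_k$ be the least $l$ with $2^l\ge d_k$. In the chain
$$\{k+1\}\subset Q_0(k)\subset\dots\subset Q_{l_k}(k)\supset J_k,$$
the cardinalities of neighbouring sets differ by a factor of at most four. Comparing the means of $y$ along this chain gives
$$|(DW(a)b)_{k+1}|\le C\sum_{l\le l_k}o_l(k).$$

For fixed $l$, the indices with $l_k\ge l$ have $d_k>2^{l-1}$. By (15), the corresponding sets $Q_l(k)$ have bounded overlap. Using Parseval's identity and $|e^{idx}-1|^2\le4|dx|^{1/2}$, we obtain
$$\sum_{k:\,l_k\ge l}o_l(k)^2\le C4^{-l}\sum_{|d|<2^{l+1}}\sum_n|y_{n+d}-y_n|^2\le C2^{-l/2}\|b\|_*^2 .$$
We sum over $l$ by Minkowski's inequality. The remaining coordinate is $b_1=y_1-y_0$, which is also bounded by $C\|b\|_*$. □

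At first the solution is only known to lie in $H^1$, so we work with bounded weights. For $M>0$ let
$$\psi(x)=1-\frac{\sin^2(x/2)}{(x/2)^2},\qquad\varrho(h)=\min\{h^{-2\theta},Mh^{2\theta}\},\qquad\Psi(\xi)=\int_0^\infty\psi(h\xi)\varrho(h)\frac{dh}h .$$
The function $\Psi$ is bounded, and it increases to a positive multiple of $|\xi|^{2\theta}$ as $M\to\infty$. Define
$$[v]_\Psi^2=\int\Psi\,\|\widehat{\dot v}\|^2d\xi,\qquad[\lambda,v]_\Psi=\operatorname{Re}\int\Psi\,\big\langle\widehat{\dot\lambda},\overline{\widehat{\dot v}}\big\rangle\,d\xi .$$

**Lemma 11** *There is an absolute constant $C_0$ such that, if $Y$ has the contraction property and $\theta\le1/8$, every complementary pair satisfies*
$$[\lambda,v]_\Psi\le C_0\,\theta\,[\lambda]_\Psi[v]_\Psi .$$

*Proof* Fix $h>0$ and $t\in[0,h)$, and put $v_k=v(t+kh)$, $\lambda_k=\lambda(t+kh)$. Only finitely many $v_k$ are nonzero. After a shift of the index, apply $W$ to the sequence $(v_k(x))_k$ at each $x\in S$, and call the result $(w_k(x))_k$. Definition 2, used in coordinates orthonormal for $\|\cdot\|_*$, shows that $w_k\in Y$ and
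$$\sum_k\|w_k\|_Y^2\le C\int_{-\pi}^\pi|x|^{5/2}\Big\|\sum_kv_ke^{-ikx}\Big\|_Y^2dx .\tag{16}$$

By (13), $0\le w_k\le v_k$, so $\langle\lambda_k,w_k\rangle=0$. Also $v_{k+1}\le w_{k+1}+2v_k$. Hence
$$\sum_k\langle\lambda_k,v_{k+1}\rangle\le\sum_k\langle\lambda_k,w_{k+1}-2w_k+w_{k-1}\rangle=\sum_k\langle\Delta_h^2\lambda(t+kh),w_k\rangle .\tag{17}$$

Put $\phi(x)=\min\{|x|^{1/2},x^{-2}\}$ and $e_v(h)^2=\int\phi(h\xi)\|\widehat{\dot v}\|^2d\xi$, and define $e_\lambda$ in the same way. The integral over $t\in[0,h)$ of the right side of (16) equals
$$C\int\operatorname{dist}(h\xi,2\pi\mathbb Z)^{5/2}\|\hat v(\xi)\|_Y^2\,d\xi\le Ch^2e_v(h)^2 .$$
Likewise $\|\Delta_h^2\lambda\|_{L^2(\mathbb R;Y^*)}\le Ch\,e_\lambda(h)$. We integrate (17) in $t$ and add the corresponding inequality for the time-reversed pair. This gives
$$0\le B(h):=\frac1{h^2}\int_{\mathbb R}\langle\lambda,\Delta_h^2v\rangle\,dt\le Ce_\lambda(h)e_v(h).\tag{18}$$

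Let $q=\operatorname{Re}\langle\widehat{\dot\lambda},\overline{\widehat{\dot v}}\rangle\in L^1(\mathbb R)$. By Plancherel's theorem, $B(h)=\int(\psi(h\xi)-1)q(\xi)\,d\xi$. The right side of (18) tends to zero as $h\to0$, by dominated convergence. So $\int q=0$, and $B(h)=\int\psi(h\xi)q(\xi)\,d\xi$. Integrating (18) against $\varrho(h)\,dh/h$, we obtain
$$[\lambda,v]_\Psi\le C\Big(\int_0^\infty e_\lambda^2\varrho\,\frac{dh}h\Big)^{1/2}\Big(\int_0^\infty e_v^2\varrho\,\frac{dh}h\Big)^{1/2}.\tag{19}$$

Finally, $|\log\varrho(xh)-\log\varrho(h)|\le2\theta|\log x|$, and $\psi$ is bounded below on $[1,\infty)$ by a positive constant. Since $2\theta\le1/4$, it follows that
$$\int_0^\infty\phi(h\xi)\varrho(h)\frac{dh}h\le C\varrho(1/|\xi|),$$
while
$$\Psi(\xi)\ge\frac{\varrho(1/|\xi|)}C\int_1^\infty x^{-1-2\theta}dx=\frac{\varrho(1/|\xi|)}{2C\theta}.$$
The two integrals in (19) are therefore at most $C\theta[\lambda]_\Psi^2$ and $C\theta[v]_\Psi^2$. □

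The same lemma controls the nonmonotone term.

**Lemma 12** *Assume (3), $\theta\le1/8$ and $\eta:=C_0\theta\le1/2$. Then every compactly supported $z\in H^1(\mathbb R)$ satisfies*
$$[\beta(z),z]_\Psi\ge-(\alpha_\beta+20\eta M_\beta)[z]_\Psi^2,\qquad[\beta(z)]_\Psi\le6M_\beta[z]_\Psi .$$

*Proof* We apply Lemma 11 with $Y=\mathbb R$ to pairs of nonnegative functions of $z$ with zero product. In each such pair at least one member has compact support.

The pair $(z-a)^+$, $(z-a)^-$ gives
$$[z]_\Psi^2\ge(1-\eta)\big([(z-a)^+]_\Psi^2+[(z-a)^-]_\Psi^2\big),$$
so $[(z-a)^\pm]_\Psi\le2[z]_\Psi$. Let $z_{ab}=z-(z-b)^++(z-a)^-$ be the truncation of $z$ to $[a,b]$, where a term with an infinite endpoint is omitted. Then $[z_{ab}]_\Psi\le5[z]_\Psi$, and
$$[z_{ab},z]_\Psi=[z_{ab}]_\Psi^2-[b-z_{ab},(z-b)^+]_\Psi-[z_{ab}-a,(z-a)^-]_\Psi\ge-20\eta[z]_\Psi^2 .$$

By the coarea formula, the nonnegative function $\beta'+\alpha_\beta$ is an integral of indicators of intervals $(a,b)$ against a positive measure of mass at most $M_\beta$. The derivative of $\beta(z)+\alpha_\beta z$ is the same integral of the derivatives $\dot z_{ab}$. Both assertions follow by integration. □

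We can now prove the general dependence result.

**Theorem 13** *There is an absolute constant $c_*>0$ with the following property. Assume (1)–(4), and let*
$$1<s\le1+c_*\frac{\delta}{\chi L}.\tag{20}$$
*If $f\in H^s(\mathbb R^m;X^*)$ and $g\in H^s(\mathbb R^m;Y)$, then the solution of Problem 1 belongs to $H^s(\mathbb R^m;X)$, and*
$$[u]_s\le\frac{36}{\delta}\big([f]_s+L[Eg]_s\big).$$

*Proof* Take $c_*=\min\{1/8,1/(52C_0)\}$. Since $\delta\le L$ and $\chi\ge1$, we have $\theta\le1/8$, and $\eta=C_0\theta$ satisfies $\eta\chi\le\delta/(52L)$.

Suppose first that $m=1$ and that the data are piecewise affine with compact support. By Theorem 5, $u$ is Lipschitz with compact support and $(g-\gamma u,\lambda)$ is complementary. In particular, the numbers
$$U=[u]_\Psi,\qquad F=[f]_\Psi,\qquad G=[Eg]_\Psi$$
are finite. Apply Lemma 12 to $t\mapsto\gamma u(t)(x)$ for almost every $x$, and integrate over $S$. Together with (2), this gives
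$$-[r,u]_\Psi\ge(\delta-20\eta L)U^2-FU,\qquad[r]_\Psi\le F+6LU .$$
By (5) and Lemma 11,
$$[r,Eg-u]_\Psi=[\lambda,g-\gamma u]_\Psi\le\eta\chi\,[r]_\Psi(U+G).$$
Hence $-[r,u]_\Psi\le[r]_\Psi(\eta\chi U+2G)$. Since $26\eta\chi L\le\delta/2$, these inequalities imply
$$\frac\delta2U^2\le2FU+2(F+6LU)G\le12(F+LG)U+\frac2\delta(F+LG)^2 .$$
It follows that $U\le25(F+LG)/\delta$. Letting $M\to\infty$, we obtain the same bound for the seminorms $[\cdot]_s$ by monotone convergence.

The general case follows from Lemma 4, with the Hilbert norm $(\|f\|^2+L^2\|Eg\|^2)^{1/2}$ on the data, because $25\sqrt2<36$. □

**Remark 14** In the first example of Theorem 8 we have $\chi=1$ and
$$s_*-1=\frac1\pi\arcsin\frac\delta L\le\frac\delta{2L}.$$
So the linear dependence on $\delta/L$ in (20) is optimal.

Some restriction on the nonlinear terms is necessary even for $X=\mathbb R$. Every nondecreasing $1$-Lipschitz function is the solution map of $u+\partial\varphi(u)\ni f$ for some convex $\varphi$, and every increasing bi-Lipschitz function is the inverse of a Lipschitz strongly monotone map. Hence no estimate of order greater than one holds for arbitrary convex terms or arbitrary Lipschitz laws.

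## 6 Reduced Models and Optimal Control

Reduced basis methods replace the state space by a subspace of small dimension [7]. For equations, their efficiency is explained by holomorphic dependence on the parameters [3], which fails for inequalities; a recent nonlinear alternative is studied in [4]. Lipschitz dependence on $m$ parameters gives the approximation rate $n^{-1/m}$. By a standard approximation argument, our results give a better one.

**Theorem 15** *Let $u$ and $s$ be as in Theorem 7 or Theorem 13, and let $\mathcal P_{ad}\subset\mathbb R^m$ be compact. There are subspaces $X_n\subset X$ with $\dim X_n\le n$ such that*
$$\big\|\operatorname{dist}(u(\cdot),X_n)\big\|_{L^2(\mathcal P_{ad})}\le Cn^{-s/m},$$
*with $C$ independent of $n$. If $m\le2$, the same rate holds uniformly on $\mathcal P_{ad}$. In the examples of Theorem 8, with $\mathcal P_{ad}=[0,2\pi]$, both errors are at least $cn^{-s_*}$ for every choice of $X_n$, where $c>0$.*

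*Proof* Multiply $u$ by a cutoff equal to one on $\mathcal P_{ad}$, and expand it on a large cube in the real trigonometric basis $(e_k)_{k\ge1}$, ordered by frequency. The coefficients satisfy $\sum_kk^{2s/m}\|u_k\|_X^2<\infty$. The span of $u_1,\dots,u_n$ gives the first estimate.

If $m\le2$, then $2s>m$. Let $T\colon\ell^2\to X$ be the Hilbert–Schmidt operator with columns $k^{s/m}u_k$. The remainder of the expansion is $Tz(p)$, where
$$z(p)=\big(k^{-s/m}e_k(p)\mathbf 1_{k>n}\big)_k,\qquad\|z(p)\|_{\ell^2}\le Cn^{1/2-s/m}.$$
The operator $T$ lies within $Cn^{-1/2}$, in operator norm, of an operator of rank $n$. Adding the range of that operator gives a subspace of dimension at most $2n$ with uniform error $Cn^{-s/m}$.

In the examples, the eigenvalues of $\int_0^{2\pi}u(t)\otimes u(t)\,dt$ are, apart from zeros, a fixed multiple of the numbers $|\hat U(k)|^2$. The squared $L^2$ error is at least the sum of all but the $n$ largest. By (12), this sum is at least $cn^{-2s_*}$. □

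In particular, let $m\le2$, as for the joint control of one thickness and one load intensity. If the cost $F(p,u)$ is Lipschitz in $u$ uniformly in $p$, then projecting the state onto $X_n$ changes $\inf_{\mathcal P_{ad}}F(p,u(p))$ by $O(n^{-s/m})$.

## 7 Frictionless Contact Problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with outward normal $\boldsymbol\nu$. Its boundary is divided into measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, where $\Gamma_1$ and $\Gamma_3$ have positive measure. We denote the space of symmetric tensors by $\mathbb S^d$ and the linearized strain by $\boldsymbol\varepsilon(\boldsymbol u)$. Subscripts $\nu$ and $\tau$ indicate normal and tangential components. The body presses on a rigid foundation covered by a deformable layer of thickness $g(p)$.

**Problem 16** Given $p$, find a displacement $\boldsymbol u$ and a stress $\boldsymbol\sigma$ such that
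$$\begin{aligned}&\boldsymbol\sigma=\mathcal A\boldsymbol\varepsilon(\boldsymbol u),\qquad\operatorname{Div}\boldsymbol\sigma+\boldsymbol f_0(p)=\boldsymbol 0&&\text{in }\Omega,\\&\boldsymbol u=\boldsymbol 0&&\text{on }\Gamma_1,\\&\boldsymbol\sigma\boldsymbol\nu=\boldsymbol f_2(p)&&\text{on }\Gamma_2,\\&u_\nu\le g(p),\quad\sigma_\nu+\beta(u_\nu)\le0,\quad(u_\nu-g(p))(\sigma_\nu+\beta(u_\nu))=0&&\text{on }\Gamma_3,\\&\boldsymbol\sigma_\tau=\boldsymbol 0&&\text{on }\Gamma_3.\end{aligned}$$

We assume the following.
$$\begin{cases}\mathcal A\in L^\infty(\Omega;\mathcal L(\mathbb S^d)),\text{ and there is }\alpha_A>0\text{ such that}\\ \mathcal A(\boldsymbol x)\boldsymbol\varepsilon\cdot\boldsymbol\varepsilon\ge\alpha_A\|\boldsymbol\varepsilon\|^2\text{ for all }\boldsymbol\varepsilon\in\mathbb S^d\text{ and a.e. }\boldsymbol x\in\Omega.\end{cases}\tag{21}$$
$$\boldsymbol\nu=\boldsymbol n\text{ a.e. on }\Gamma_3\text{ for some Lipschitz field }\boldsymbol n\colon\overline\Omega\to\mathbb R^d.\tag{22}$$

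Let $V=\{\boldsymbol v\in H^1(\Omega;\mathbb R^d)\mid\boldsymbol v=\boldsymbol 0\text{ on }\Gamma_1\}$, with the norm $\|\boldsymbol\varepsilon(\boldsymbol v)\|_{L^2}$. Let $Y$ be the space of traces on $\Gamma_3$ of scalar $H^1$ functions vanishing on $\Gamma_1$, with the quotient norm. It contains the constants if $\overline\Gamma_1\cap\overline\Gamma_3=\emptyset$. The weak form of Problem 16 is Problem 1 with $X=V$, $S=\Gamma_3$, $\gamma\boldsymbol v=v_\nu$ and
$$\langle A\boldsymbol u,\boldsymbol v\rangle=\int_\Omega\mathcal A\boldsymbol\varepsilon(\boldsymbol u)\cdot\boldsymbol\varepsilon(\boldsymbol v)\,dx,\qquad\langle f,\boldsymbol v\rangle=\int_\Omega\boldsymbol f_0\cdot\boldsymbol v\,dx+\int_{\Gamma_2}\boldsymbol f_2\cdot\boldsymbol v\,d\Gamma .$$

**Theorem 17** *Assume (3), (4), (21) and (22), and let $s$ satisfy (20). If $\boldsymbol f_0$, $\boldsymbol f_2$ and $g$ are of class $H^s$ on $\mathbb R^m$, with values in $L^2(\Omega;\mathbb R^d)$, $L^2(\Gamma_2;\mathbb R^d)$ and $Y$ respectively, then the weak solution of Problem 16 belongs to $H^s(\mathbb R^m;V)$.*

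*Proof* The trace space $Y$ has the contraction property. By Korn's inequality and (22), the map $\gamma\boldsymbol v=(\boldsymbol v\cdot\boldsymbol n)|_{\Gamma_3}$ is bounded from $V$ to $Y$. A bounded right inverse is $Ey=\tilde y\,\boldsymbol n$, where $\tilde y$ is the extension of $y$ of least norm. So (1) holds, (2) follows from (21), and Theorem 13 applies. □

The exponent must depend on the material. To show this we use a tensor without major symmetry, of the kind studied in odd elasticity [18], together with the complex potentials of plane elasticity [16].

**Theorem 18** *Let $1<b<3/2$. There is an instance of Problem 16 on a rectangle, with flat $\Gamma_3$, $g=0$, $\beta=0$, a constant tensor satisfying (21) but lacking major symmetry, and loads of class $C^\infty$ in $p\in(-1/2,1/2)$, whose solution $p\mapsto\boldsymbol u(p)\in V$ is not of class $H^b$ on any interval.*

*Proof* Put $\omega=\pi(3/2-b)$, $c_1=\frac12\cos\omega$ and $c_2=e^{i\omega}-c_1$. For a symmetric tensor write $D\boldsymbol\sigma=\sigma_{11}-\sigma_{22}+2i\sigma_{12}$. Define $\mathcal A$ by the relations
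$$\operatorname{tr}\boldsymbol\varepsilon=c_1\operatorname{tr}\boldsymbol\sigma,\qquad D\boldsymbol\varepsilon=c_2D\boldsymbol\sigma .$$
Since $c_1>0$ and $\operatorname{Re}c_2>0$, (21) holds.

Let $z=x+iy$ with $y\le0$, and let $\Phi(z)=-iz^b$, where $-\pi\le\arg z\le0$. Consider the displacement
$$U=U_1+iU_2=(\overline{c_2}+2c_1)\Phi-c_2\big(\overline\Phi+(z-\bar z)\overline{\Phi'}\big).$$
Its strain satisfies $\operatorname{tr}\boldsymbol\varepsilon=2\operatorname{Re}\partial_zU$ and $D\boldsymbol\varepsilon=2\partial_{\bar z}U$. Therefore
$$\operatorname{tr}\boldsymbol\sigma=4\operatorname{Re}\Phi',\qquad D\boldsymbol\sigma=-2(z-\bar z)\overline{\Phi''}.$$
The equilibrium equation $\partial_{\bar z}\operatorname{tr}\boldsymbol\sigma+\partial_zD\boldsymbol\sigma=0$ follows. On $y=0$ we have $\sigma_{12}=0$, and
$$U_2=2\operatorname{Im}(e^{-i\omega}\Phi)=-2\cos\omega\,(x^+)^b,\qquad\sigma_{22}=2\operatorname{Re}\Phi'=-2b\cos\omega\,(x^-)^{b-1}.$$
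So $U$ satisfies the contact conditions with $g=0$ and $\beta=0$.

Take $\Omega=(-2,2)\times(-1,0)$ and $\Gamma_3=(-1,1)\times\{0\}$. Let $\Gamma_1$ be the bottom side and $\Gamma_2$ the rest of the boundary. Put $\boldsymbol u(p)=\kappa(y)U(z-p)$, where $\kappa$ is smooth, equals one near $0$ and vanishes near $-1$. Define $\boldsymbol f_0(p)$ and $\boldsymbol f_2(p)$ as the body force and the traction of this field. The body force vanishes near $y=0$, and $\Gamma_2$ stays away from the singular point $z=p$. Hence both loads are smooth in $p$, and $\boldsymbol u(p)$ is the corresponding solution.

The function $U$ is homogeneous of degree $b$. The formula for $\sigma_{22}$ shows that the strain of $U(z+1)-2U(z)+U(z-1)$ does not vanish identically in the lower unit half-disc. Scaling gives
$$\|\Delta_h^2\boldsymbol u(p)\|_V^2\ge ch^{2b}$$
for small $h$, with $c>0$ independent of $p$. Thus $\iint\|\Delta_h^2\boldsymbol u(p)\|_V^2\,h^{-1-2b}\,dp\,dh$ diverges at $h=0$ on every interval of parameters, and $\boldsymbol u$ is not of class $H^b$ there. □

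Two questions are left open. We do not know whether the exact range of Theorem 7 persists in every space with the contraction property. Nor do we know whether an exponent below $3/2$ can occur in Problem 16 for a tensor with major symmetry.

## References

1. Borchard, N., Wachsmuth, G.: Characterization of Hilbertizable spaces via convex functions. arXiv:2506.04686 (2025)
2. Bourdaud, G., Meyer, Y.: Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. **97**, 351–360 (1991)
3. Cohen, A., DeVore, R.: Kolmogorov widths under holomorphic mappings. IMA J. Numer. Anal. **36**, 1–12 (2016)
4. Ezzehi, S., Ehrlacher, V., Enchéry, G., Faney, T.: Neural-manifold primal-dual model order reduction and hyper-reduction for nonlinear parametric variational inequalities. arXiv:2607.21242 (2026)
5. Frehse, J., Specovius-Neugebauer, M.: Fractional differentiability for the stress velocities to the solution of the Prandtl–Reuss problem. Z. Angew. Math. Mech. **92**, 113–123 (2012)
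6. Gustafson, K.: The angle of an operator and positive operator products. Bull. Am. Math. Soc. **74**, 488–492 (1968)
7. Haasdonk, B., Salomon, J., Wohlmuth, B.: A reduced basis method for parametrized variational inequalities. SIAM J. Numer. Anal. **50**, 2656–2676 (2012)
8. Haraux, A.: How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. J. Math. Soc. Jpn. **29**, 615–631 (1977)
9. Helson, H., Szegő, G.: A problem in prediction theory. Ann. Mat. Pura Appl. **51**, 107–138 (1960)
10. Jiang, C., Zeng, B.: Continuous dependence and optimal control for a class of variational–hemivariational inequalities. Appl. Math. Optim. **82**, 637–656 (2020)
11. Meyers, N.G.: An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. Ann. Scuola Norm. Sup. Pisa **17**, 189–206 (1963)
12. Mignot, F.: Contrôle dans les inéquations variationnelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
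13. Migórski, S., Ochal, A., Sofonea, M.: A class of variational-hemivariational inequalities in reflexive Banach spaces. J. Elast. **127**, 151–178 (2017)
14. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19**, 213–219 (1980)
15. Musina, R., Nazarov, A.I.: A note on truncations in fractional Sobolev spaces. Bull. Math. Sci. **9**, 1950001 (2019)
16. Muskhelishvili, N.I.: Some Basic Problems of the Mathematical Theory of Elasticity. Noordhoff, Groningen (1953)
17. Oswald, P.: On the boundedness of the mapping $f\to|f|$ in Besov spaces. Comment. Math. Univ. Carolin. **33**, 57–66 (1992)
18. Scheibner, C., Souslov, A., Banerjee, D., Surówka, P., Irvine, W.T.M., Vitelli, V.: Odd elasticity. Nat. Phys. **16**, 475–480 (2020)
19. Szafraniec, P.: Direct directional sensitivity for variational-hemivariational inequalities with nonlinear history dependence. arXiv:2612.01753 (2026)
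20. Xiao, Y.-B., Sofonea, M.: On the optimal control of variational-hemivariational inequalities. arXiv:1912.11339 (2019)
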